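# TAIL-INDEX ANNEALING SETS A SCALE-DEPENDENT SAMPLING TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The annealed Denoising Lévy Probabilistic Model (A-DLPM) varies the tail index α of its stable noise over diffusion time. The law of the accumulated noise is known, but the effect of the schedule on the generated distribution is not. We determine this effect for Gaussian data of low rank in high dimension, using the published sampler, the optimal network and a number of steps N tending to infinity. The schedule acts as a temperature profile: a principal component of variance λ is generated with variance λR(λ). We prove an exact identity expressing R(λ) through the scheduled values α(t)/2 and the signal correction. A constant index gives R = α/2. Under annealing, the smallest components receive half the index used at the data end, and the largest receive half the index used at the noise end. The standard half-cosine schedule satisfies 3/4 < R(λ) < 1 for every λ, and both bounds are sharp. Clipping the stable scales at $N^\theta$ produces a phase transition: the sampler is consistent for θ < 1, whereas for θ > 1 its smallest components have temperature max{3/4, 1/θ}.

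## 1 INTRODUCTION

In Gaussian diffusion, the noise schedule affects only the cost of sampling. With an exact score and enough steps, all reasonable schedules return the data distribution (Song et al., 2021). DLPM (Shariatian et al., 2025) uses α-stable noise instead, and A-DLPM (Anonymous, 2027) lets α rise from 1.5 at the data to 2 at the terminal noise. The tail-index schedule is motivated there as a way to balance initialization error against training error. This leaves a basic question open. *Once both errors are removed, does the schedule still leave a trace in the samples, and what is it?*

Two features of A-DLPM make this question difficult. The network never sees the random noise variance, and its loss elicits a geometric median, so the optimal denoiser is nonlinear even for Gaussian data. Annealing also destroys self-similarity. The variance becomes a sum of positive stable variables with different indices, and the signal correction makes the noise-to-signal ratio drift between their jumps.

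We show that the trace is a temperature. Sampling a Gaussian at temperature T multiplies its variance by T, and A-DLPM does this separately for each principal component. The temperature is governed by the tail indices in use while the noise variance is comparable to the variance of that component. A schedule in time therefore becomes a filter on the covariance spectrum.

Our contributions are as follows.

- **The generated law.** We identify the limit of the sampler for every smooth tail-index schedule (Theorem 1). The dimension need only grow faster than log N.
- **An exact averaging identity.** The temperature is determined by the scheduled values α(t)/2, with positive weights, and by one term whose sign is set by the annealing direction (Theorem 2).
- **Sharp consequences.** We compute both ends of the temperature profile. We also prove that half-cosine annealing retains strictly more variance than DLPM with α = 1.5 at every eigenvalue (Theorem 3).
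- **A clipping transition.** The clip level decides which part of the schedule survives, with thresholds at $N$ and $N^{4/3}$ (Theorem 4).

## 2 RELATED WORK

**Stable and annealed diffusion.** Anonymous (2027) characterizes the forward noise of A-DLPM and its continuous-time limit, and leaves convergence of the sampler open. Jiao et al. (2026) anneal in the opposite direction with a different construction. For a fixed index, Cherkaoui et al. (2026) bound the error of DLPM by initialization and accumulated kernel errors, without identifying the output law. Popov et al. (2025) construct marginally exact stable SDEs, whose discretizations are analyzed by Hammani & Boyer (2026). Those samplers differ from the conditional Gaussian update studied here. Shen & Zhao (2026) observe that the law of the scales is irrelevant when exact conditional reverse kernels are used. We compute how it matters when a point estimate of the data is substituted into the kernel, as A-DLPM does.

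**Gaussian data and variance loss.** A plug-in reverse step is known to omit a posterior-variance term (Bao et al., 2022). For Gaussian data, the resulting error can be computed one eigenvalue at a time (Pierret & Galerne, 2025; Benita et al., 2025; Hurault et al., 2026). Lemma 5 is a calculation of this kind. In those works the grid is deterministic and the error vanishes under refinement, whereas here it has a nontrivial random limit.

**Ideas used in the proofs.** That a denoiser can infer the noise level in high dimension is discussed by Sun et al. (2025) and Kadkhodaie et al. (2026). Appendix B proves the version we need, for medians evaluated along a biased sampler. For a constant index we use the classical theory of stable subordinators, in which α/2 also appears as the mean of the generalized arcsine law (Bertoin, 1999).

## 3 THE IDEAL ANNEALED SAMPLER

### 3.1 Schedules and the normalized chain

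Throughout, $\alpha:[0,1]\to(1,2]$ and $q:[0,1]\to[0,1]$ are continuously differentiable. We assume $q(0)=1$, $q(1)=0$, $q'<0$ on $(0,1)$, and $q(t)\ge K^{-1}(1-t)^K$ for some $K$. Write $a(t):=\alpha(t)/2$. The *standard schedule* is

$$\alpha(t)=2-\tfrac12\cos^2\frac{\pi t}{2},\qquad q(t)=\frac{\cos^2\big(\frac{t+\eta}{1+\eta}\frac\pi2\big)}{\cos^2\big(\frac{\eta}{1+\eta}\frac\pi2\big)},\qquad \eta=0.008. \tag{1}$$

For $j=0,\dots,N-1$, put $\alpha_j:=\alpha(j/(N-1))$, $a_j:=\alpha_j/2$ and $q_j:=q(j/N)$. The scales $A_j$ are independent, with $\mathbb E e^{-sA_j}=e^{-(2s)^{a_j}}$. The symbols $\xi_j$ denote independent standard Gaussians.

Let $Z_j$ be the A-DLPM state divided by its signal coefficient $q_j^{1/\alpha_j}$. The forward transition (Anonymous, 2027, Eq. 7) becomes

$$Z_j-X_0=c_j(Z_{j-1}-X_0)+\sqrt{\Delta_j}\,\xi_j,$$

where

$$c_j:=q_{j-1}^{1/\alpha_{j-1}-1/\alpha_j},\qquad \Delta_j:=\big(q_j^{-1}-q_{j-1}^{-1}\big)^{1/a_j}A_j .$$

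The factor $c_j$ is the signal correction, and it equals 1 for a constant index. Given the scales, $Z_j-X_0\sim\mathcal N(0,V_jI_d)$, with $V_0=0$ and $V_j=c_j^2V_{j-1}+\Delta_j$.

### 3.2 Reverse update and optimal network

We study Algorithm 2 of Anonymous (2027) with all steps retained. It draws fresh scales, starts from $Z_{N-1}\sim\mathcal N(0,V_{N-1}I_d)$, and iterates

$$Z_{j-1}=r_jZ_j+(1-r_j)D_j(Z_j)+\sqrt{\nu_j}\,\xi_j,\qquad r_j:=\frac{c_jV_{j-1}}{V_j},\quad \nu_j:=\frac{V_{j-1}\Delta_j}{V_j}. \tag{2}$$

Here $D_j$ is the network's estimate of $X_0$. The training loss at step $j$ is a constant multiple of $\mathbb E\|D_j(Z_j)-X_0\|$. Its minimizer is the geometric median of $X_0$ given $Z_j$ under the forward law. The *ideal sampler* is Eq. (2) with this minimizer.

### 3.3 The limiting variance path

Define

$$h:=2^{a}\,(1/q)',\qquad \zeta:=\frac{\alpha'}{\alpha^2}\log\frac1q,\qquad \rho(t):=\exp\Big\{-\int_0^t\zeta\Big\}.$$

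The correction rate $\zeta$ is integrable and has the sign of $\alpha'$. Let $S$ be the nondecreasing additive process on $[0,1)$ with

$$\mathbb Ee^{-sS_t}=\exp\Big\{-\int_0^th(u)s^{a(u)}du\Big\}.$$

Where $a(t)<1$, its jumps have intensity $h(t)\,\Lambda_{a(t)}(dx)\,dt$, with $\Lambda_a(dx):=\frac{a}{\Gamma(1-a)}x^{-1-a}dx$. Where $a(t)=1$, it has drift $h(t)$. Set

$$M_t:=\int_0^t\rho^{-2}\,dS,\qquad V_t:=\rho(t)^2M_t,\qquad\text{so that}\qquad dV_t=-2\zeta(t)V_t\,dt+dS_t .$$

Almost surely $V_t>0$ for $t>0$, and $V_t\to\infty$ as $t\uparrow1$. A subscript $j$ always refers to the chain and a subscript $t$ to its limit.

## 4 WHAT DISTRIBUTION DOES ANNEALING GENERATE?

For an eigenvalue $\lambda>0$, define

$$m_t:=\frac{V_t}{\lambda+V_t},\qquad F_t:=\exp\Big\{-2\int_0^t\zeta(u)m_u\,du\Big\},\qquad W(\lambda):=1-\sum_{0<t<1}F_t\frac{(m_t-m_{t-})^2}{m_t}. \tag{3}$$

The sum runs over the jumps of $V$.

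**Theorem 1 (Generated law).** *Fix $\lambda_1,\dots,\lambda_k>0$ and let the data be $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0))$ in $\mathbb R^d$. Suppose that $N\to\infty$ and $d/\log N\to\infty$. The last $d-k$ output coordinates of the ideal sampler are zero, and the first $k$ converge in law to*

$$\Big(\sqrt{\lambda_iW(\lambda_i)}\;\xi_i\Big)_{i\le k}, \tag{4}$$

*where the $\xi_i$ are independent of $V$. Unless $\alpha\equiv2$, we have $0\le W(\lambda)<1$ almost surely.*

*If the network also receives $V_j$, the limit (4) holds in every fixed dimension. The remaining data coordinates may then have any integrable law independent of the first $k$.*

By rotation invariance, this covers all centered Gaussians of rank $k$. We call $R(\lambda):=\mathbb EW(\lambda)$ the *temperature profile*.

To relate it to the schedule, fix a reference temperature $p\in(0,1]$. Let $U$ have density $pu^{p-1}$ on $(0,1)$. For $v>0$, write $m=m(v):=v/(1+v)$ and $Y:=m+(1-m)U$, and define

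$$\psi_{p,a}(v):=\frac{\Gamma(1+a)v^{1-a}}{(1+v)^2}\,\mathbb E\Big[\int_Y^1x^{a-p-1}dx+(1-Y)Y^{a-p-1}\Big]>0,$$

$$\chi_p(v):=(1-p)\,m(1-m)^2\,\mathbb E\big[(1-U)Y^{-p}\big]\ge0 .$$

**Theorem 2 (Exact averaging identity).** *For every $\lambda>0$ and $p\in(0,1]$,*

$$R(\lambda)=p+\int_0^1\Big(\frac{\alpha(t)}2-p\Big)w(t)\,dt-2\int_0^1\zeta(t)\,\mathbb E\big[F_t\,\chi_p(V_t/\lambda)\big]\,dt, \tag{5}$$

*where $w(t):=h(t)\lambda^{-a(t)}\,\mathbb E\big[F_t\,\psi_{p,a(t)}(V_t/\lambda)\big]$ is positive and integrable on $(0,1)$.*

Each time with $\alpha(t)/2>p$ contributes toward a temperature above $p$, and each time with $\alpha(t)/2<p$ toward one below. The last term is due to the signal correction. It cools when the index increases along the forward path and heats when it decreases. The freedom to choose $p$ gives the following consequences.

**Theorem 3 (Temperature profile).**

1. *If $\alpha$ is constant, the law of $W(\lambda)$ depends on neither $\lambda$ nor $q$, and*
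$$R(\lambda)=\frac\alpha2,\qquad \operatorname{Var}W(\lambda)=\frac{\alpha(2-\alpha)}{24}.$$
2. *For every schedule,*
$$\lim_{\lambda\downarrow0}R(\lambda)=\frac{\alpha(0)}2,\qquad\lim_{\lambda\uparrow\infty}R(\lambda)=\frac{\alpha(1)}2 .$$
3. *If $\alpha$ is nondecreasing, then $R\le\alpha(1)/2$ everywhere. If $\alpha$ is nonincreasing, then $R\ge\alpha(1)/2$ everywhere.*
4. *For the standard schedule, $3/4<R(\lambda)<1$ for all $\lambda>0$, and neither bound can be improved.*

Thus a perfectly trained DLPM with $\alpha=1.5$ loses a quarter of the variance in every direction. Each sample has its own temperature, with standard deviation about 0.18, so no deterministic rescaling of the output restores the Gaussian law. Standard annealing reduces the loss in every direction, although its signal correction works against it.

The direction of annealing decides where the loss falls. The squared Fréchet distance between the data and the law (4), computed from means and covariances, is $\sum_i\lambda_i(1-\sqrt{R(\lambda_i)})^2$. A large eigenvalue contributes $o(\lambda)$ under the standard path $1.5\to2$. Under the mirrored path $2\to1.5$, it contributes $(1-\sqrt3/2)^2\lambda+o(\lambda)$.

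## 5 SCALE CLIPPING

Implementations replace $A_j$ by $\min\{A_j,C_N\}$ in both training and sampling. Under annealing, a single clip level acts differently on different parts of the schedule.

**Theorem 4 (Clipping transition).** *In the setting of Theorem 1, use the standard schedule and clip at $C_N\ge1$, where $\log C_N/\log N\to\theta<\infty$.*

1. *If $\theta<1$, the first $k$ output coordinates converge in law to those of the data.*
2. *If $\theta>1$, let $t_\theta:=\inf\{t:\alpha(t)\ge2/\theta\}$. The limit is (4) with $h$ replaced by $h\mathbf 1_{(t_\theta,1)}$. It satisfies $W(\lambda)<1$ almost surely, and*
$$\lim_{\lambda\downarrow0}R(\lambda)=\max\Big\{\frac34,\frac1\theta\Big\},\qquad\lim_{\lambda\uparrow\infty}R(\lambda)=1 .$$

For $1<\theta<4/3$, clipping erases the noise injected at indices below $2/\theta$. The temperature of the smallest components is then set by the clip level instead of the endpoint 1.5.

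The image experiments of Anonymous (2027) use $N=4000$ and $C_N=20$, so $\log C_N/\log N\approx0.36$ lies on the consistent side. Their Table 9 reports that removing the clip lowers Recall from 0.653 to 0.605 on CIFAR-10-LT, and from 0.633 to 0.573 on CIFAR-100-LT. This agrees in direction with the variance loss found here, although a Gaussian limit theorem cannot establish the cause on images.

## 6 CONCLUSION

The tail-index schedule changes what A-DLPM generates even when training and initialization errors are absent. For Gaussian data it sets a temperature for each principal component, running from $\alpha(0)/2$ at the smallest to $\alpha(1)/2$ at the largest. Clipping removes this effect partly or entirely, according to the growth of the clip level.

**Scope of the results.** The theorems concern Gaussian components and the population optimum of the loss. All moments stated are those of the limit law. We do not prove that $R$ is monotone, and we do not treat the critical exponent $\theta=1$. We report no experiments.

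## APPENDIX

The proofs are arranged as follows.

- Appendix A solves the linear chain obtained when the noise variance is known.
- Appendix B compares the ideal sampler with that chain and proves Theorem 1.
- Appendices C, D and E prove Theorems 2, 3 and 4.

The constant $K$ may change from line to line and never depends on $N$ or $d$. The Laplace transform of $A_j$ gives, for $x\ge1$,

$$\Pr(A_j>x)\le x^{-1}\,\mathbb E\min\{A_j,x\}\le\frac{1-\mathbb Ee^{-A_j/x}}{1-e^{-1}}\le4x^{-a_j}. \tag{6}$$

## A THE LINEAR CHAIN

Fix $\lambda>0$. Replacing $D_j(z)$ by $\lambda z/(\lambda+V_j)$ in one coordinate of Eq. (2) gives

$$x^\circ_{j-1}=\phi_jx^\circ_j+\sqrt{\nu_j}\,\xi_j,\qquad\phi_j:=\frac{\lambda+c_jV_{j-1}}{\lambda+V_j},\qquad x^\circ_{N-1}\sim\mathcal N(0,V_{N-1}). \tag{7}$$

Given the scales, $x_0^\circ$ is a centered Gaussian, whose variance we denote by $\lambda W_N(\lambda)$. Put

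$$m_j:=\frac{V_j}{\lambda+V_j},\qquad F_j:=\prod_{i=1}^j\big(1-(1-c_i)m_{i-1}\big)^2,\qquad b_j:=\frac{\lambda(V_j-c_jV_{j-1})}{(\lambda+V_{j-1})(\lambda+V_j)}.$$

By telescoping, $\Pi_j:=\phi_1\cdots\phi_j=(1-m_j)\sqrt{F_j}$.

**Lemma 5 (Variance deficit).** *Given the scales, $\operatorname{Var}x_j^\circ\le\lambda+V_j$ for all $j$, and*

$$1-W_N(\lambda)=\Pi_{N-1}^2+\sum_{j=1}^{N-1}F_{j-1}\frac{b_j^2}{m_j}. \tag{8}$$

*Proof.* Since $\nu_j=V_{j-1}-(c_jV_{j-1})^2/V_j$, direct expansion gives

$$\lambda+V_{j-1}=\phi_j^2(\lambda+V_j)+\nu_j+\frac{\lambda(V_j-c_jV_{j-1})^2}{V_j(\lambda+V_j)}.$$

The deficit $\lambda+V_j-\operatorname{Var}x_j^\circ$ equals $\lambda$ at $j=N-1$. Each step multiplies it by $\phi_j^2$ and adds the last term above. It therefore stays nonnegative, and unrolling the recursion gives (8). □

We record some deterministic estimates. We have $|\log c_j|\le KN^{-1}\log(1/q_{j-1})$, and $\log(1/q)$ is increasing and square integrable. Hence

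$$\sum_j|\log c_j|\le K,\qquad\sum_j(1-c_j)^2\to0.$$

In particular, $\rho_j:=c_1\cdots c_j$ and $F_j$ lie in $[K^{-1},K]$.

The sequences $M_j:=V_j/\rho_j^2$ and $\bar m_j:=M_j/(\lambda+M_j)$ are nondecreasing. Write $s_j:=\bar m_j-\bar m_{j-1}$. From $V_j-c_jV_{j-1}=\rho_j^2(M_j-M_{j-1})+(c_j^2-c_j)V_{j-1}$ we obtain

$$|b_j|\le K\big(s_j+|1-c_j|\bar m_j\big),\qquad\sum_j|b_j|\le K. \tag{9}$$

So the $j$th summand in (8) is at most $K(s_j^2/\bar m_j+(1-c_j)^2)$. Also,

$$\frac{s_j^2}{\bar m_j}\le\min\Big\{s_j,\ \sqrt{s_j}\,\frac{s_j}{\sqrt{\bar m_j}}\Big\},\qquad\sum_j\frac{s_j}{\sqrt{\bar m_j}}\le\int_0^1x^{-1/2}dx=2 .$$

Consequently, for any $\varepsilon>0$ and $J\le N-1$,

$$0\le1-W_N-\sum_{j\le J,\ s_j>\varepsilon}F_{j-1}\frac{b_j^2}{m_j}\le K\big(\sqrt\varepsilon+1-\bar m_J\big)+o(1). \tag{10}$$

These estimates hold for arbitrary positive scales, including clipped ones.

**Proposition 6 (Limit of the deficit).** *The variables $W_N(\lambda_i)$, $i\le k$, converge jointly in law to the $W(\lambda_i)$.*

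*Proof.* Locally uniformly on $[0,1)$, we have $N(1-c_{\lfloor Nt\rfloor+1})\to\zeta(t)$ and $\rho_{\lfloor Nt\rfloor}\to\rho(t)$. The process $M_{\lfloor Nt\rfloor}$ has independent increments, and its characteristic exponent is

$$\sum_{j\le Nt}\big(q_j^{-1}-q_{j-1}^{-1}\big)\big(-2\mathrm iu/\rho_j^2\big)^{a_j}.$$

This Riemann sum converges, locally uniformly in $t$, to the exponent of $M_t$. For processes with independent increments whose limit has no fixed discontinuity, such convergence implies $J_1$ convergence in law (Jacod & Shiryaev, 2003, Corollary VII.4.43). By Skorokhod representation, we may assume that it is almost sure.

Then $m_{\lfloor Nt\rfloor}\to m_t$ for almost every $t$, so $F_{\lfloor Nt\rfloor}\to F_t$ locally uniformly. Fix a continuity time $\tau<1$, and an $\varepsilon>0$ that is not a jump size of $M/(\lambda+M)$. Take $J=\lfloor N\tau\rfloor$ in (10).

By $J_1$ convergence, the finitely many retained steps converge to the jumps of $M/(\lambda+M)$ on $[0,\tau]$ that exceed $\varepsilon$. Their times and their values on both sides converge too. Their summands therefore converge to the corresponding summands of (3). The other summands of (3) obey the bound in (10), by the same estimates. Since $M_\tau\to\infty$, letting $\varepsilon\downarrow0$ and $\tau\uparrow1$ proves the claim for all $\lambda_i$ at once. □

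## B THE NETWORK RECOVERS THE NOISE VARIANCE

Write states as $(x,y)\in\mathbb R^k\times\mathbb R^n$, where $n=d-k$. Let $Q^y$ be the forward conditional law of $V_j$ given $y$, and let $g_v$ be the density of $\mathcal N(0,\operatorname{diag}(\lambda_i+v))$. The posterior of $X_0$ given $(x,y)$ is a mixture of product Gaussians on $\mathbb R^k$. Its mixing law, means and variances are

$$Q(dv)\propto g_v(x)\,Q^y(dv),\qquad\mu_i(v)=\frac{\lambda_ix_i}{\lambda_i+v},\qquad\sigma_i^2(v)=\frac{\lambda_iv}{\lambda_i+v}.$$

Its geometric median $D$ lies in $\mathbb R^k$, since projecting onto that subspace reduces the distance to every point of the support.

**Lemma 7 (Median of the mixture).** *Let $B^2:=\|x\|^2+\sum_i\lambda_i$. If an interval $I$ satisfies $Q(I^c)\le1/2$, then the $i$th coordinate $D^{(i)}$ is within $16B\,Q(I^c)$ of the interval $\mu_i(I)$.*

*Proof.* Let $X$ be drawn from component $v$, and put $G:=D-X$. The formula $\|G\|^{-1}=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-u\|G\|^2}du$ and Gaussian integration give

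$$\mathbb E\frac{G_i}{\|G\|}=\big(D^{(i)}-\mu_i(v)\big)\omega_i(v),\qquad\omega_i(v):=\frac1{\sqrt\pi}\int_0^\infty\frac{\mathbb Ee^{-u\|G\|^2}}{\sqrt u\,(1+2u\sigma_i^2(v))}\,du>0 .$$

The left side is at most 1 in absolute value. By optimality of $D$, its integral against $Q$ is zero. Hence $D^{(i)}$ lies between $0$ and $x_i$ for each $i$, and so $\mathbb E\|G\|^2\le B^2$.

Restricting to $u\le B^{-2}$ and applying Jensen's inequality gives $\omega_i\ge2/(3e\sqrt\pi B)\ge1/(8B)$. If $D^{(i)}$ is at distance $r>0$ from $\mu_i(I)$, the integrand has constant sign on $I$. Therefore $rQ(I)/(8B)\le Q(I^c)$. □

**Proposition 8 (Reduction to the linear chain).** *Suppose $N\to\infty$ and $n/\log N\to\infty$. Drive the ideal sampler and the $k$ chains (7) with the same scales, initial values and innovations. Their outputs differ by a quantity tending to zero in probability. The same holds with clipped scales.*

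*Proof.* **Step 1: the null coordinates.** The median has no $y$ component, and $r_j^2V_j+\nu_j=V_{j-1}$. So the pair $(V_j,y_j)$ has the same law in the sampler as in the forward chain.

Put $\delta:=(\log N/n)^{1/4}\to0$. The chi-square tail bound gives

$$\Pr\Big(\Big|\log\frac{\|y_j\|^2}{nV_j}\Big|>\delta\Big)\le2e^{-n\delta^2/K}=:\vartheta^2 .$$

Since $n\delta^2/\log N\to\infty$, the number $\vartheta$ decays faster than every power of $N$. The conditional probability of the same event given $y_j$ has mean at most $\vartheta^2$. Markov's inequality and a union bound show that, with probability tending to one,

$$Q^{y_j}(I_j^c)\le\vartheta\quad\text{for all }j\ge1,\qquad I_j:=[e^{-2\delta}V_j,\,e^{2\delta}V_j].$$

With probability tending to one we also have $\max_jV_j\le N^K$, by (6) and the lower bound on $q$. Likewise, Lemma 5 gives $(x^\circ_{j,i})^2\le4(\lambda_i+V_j)\log N$ for all $i,j$. We work on the intersection of these events.

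**Step 2: one update.** Suppose the sampler satisfies

$$x_{j,i}^2\le9(\lambda_i+V_j)\log N\qquad\text{for all }i\le k. \tag{11}$$

Then $g_v(x_j)\ge N^{-K}$ for $v\in I_j$, while $g_v\le K$ everywhere. Hence $Q(I_j^c)\le N^K\vartheta$, and also $B\le N^K$. For large $N$, Lemma 7 puts each coordinate of the median within $N^{-2}$ of $\mu_i(I_j)$.

Fix a coordinate and drop the index $i$. For $v\in I_j$,

$$\Big|\frac{\lambda}{\lambda+v}-\frac{\lambda}{\lambda+V_j}\Big|\le K\delta\, m_j(1-m_j).$$

Moreover $|1-r_j|\le K$ and $|1-r_j|\,m_j(1-m_j)/\phi_j\le K|b_j|$. The update therefore has the form

$$x_{j-1}=(1+\varepsilon_j)\phi_jx_j+\sqrt{\nu_j}\,\xi_j+O(N^{-2}),\qquad|\varepsilon_j|\le K\delta|b_j|.$$

**Step 3: accumulation.** Suppose (11) holds for all $j>l$. The errors $E_j:=\Pi_j(x_j-x_j^\circ)$ satisfy $E_{N-1}=0$ and

$$E_{j-1}=(1+\varepsilon_j)E_j+\varepsilon_j\Pi_jx_j^\circ+O(\Pi_{j-1}N^{-2}).$$

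By (9), $\sum_j|\varepsilon_j|\le K\delta$. Also, $\Pi_j$ is comparable to $(\lambda+V_j)^{-1}$, and $V_j\ge V_l/K$ for $j\ge l$. It follows that

$$|E_l|\le K\delta\max_{j>l}\Pi_j|x_j^\circ|+K\Pi_l/N. \tag{12}$$

By Step 1, this gives $|x_l-x_l^\circ|\le K\delta\sqrt{(\lambda+V_l)\log N}+K/N$. So (11) holds at $l$ for large $N$. It holds at $N-1$, and downward induction yields (12) at $l=0$.

Given the scales, $\Pi_jx_j^\circ$ is a martingale as $j$ decreases, with final variance at most $\lambda$. By Doob's inequality its maximum is bounded in probability. Hence $x_0-x_0^\circ\to0$ in probability. The law of the scales entered only through the tail bound (6), which clipping preserves. □

*Proof of Theorem 1.* Since $r_1=\nu_1=0$, the output is a median and lies in $\mathbb R^k$. The linear chains are independent given the scales, so Propositions 6 and 8 give (4). The variable $W$ is nonnegative as a limit of variances. If $\alpha\not\equiv2$, then $S$ has infinite jump intensity on an interval, so $W<1$ almost surely.

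If the network receives $V_j$, the $i$th posterior coordinate for $i\le k$ is Gaussian and independent of the others. The expected distance is strictly convex in that coordinate and symmetric about $\lambda_ix_i/(\lambda_i+V_j)$. The first $k$ coordinates then follow (7) exactly, and Proposition 6 suffices. □

## C PROOF OF THE AVERAGING IDENTITY

For $0<a<1$, define

$$L_af(v):=\int\big(f(v+x)-f(v)\big)\Lambda_a(dx),\qquad\ell_a(v):=\int\frac{(m(v+x)-m(v))^2}{m(v+x)}\Lambda_a(dx).$$

Set $L_1f:=f'$ and $\ell_1:=0$. Integrating $L_ae^{-uv}=-u^ae^{-uv}$ against $u^{s-1}e^{-uy}du$ gives, for $s>0$ and $y\ge0$,

$$L_a(v+y)^{-s}=-\frac{\Gamma(s+a)}{\Gamma(s)}(v+y)^{-s-a}. \tag{13}$$

In particular, $L_am=\Gamma(1+a)(1+v)^{-1-a}$.

The proof rests on the test function

$$f_p(v):=(1-m)\big(1-\mathbb EY^{1-p}\big).$$

It is continuous and nonincreasing, with $f_p(0)=1-p$ and $f_p(\infty)=0$. The next lemma shows that it solves $L_pf_p+\ell_p=0$, and that using any other index leaves a remainder of one sign.

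**Lemma 9 (Change of index).** *For $a,p\in(0,1]$ and $v>0$,*

$$L_af_p+\ell_a=-(a-p)\,\psi_{p,a},\qquad vf_p'+mf_p=-\chi_p .$$

*Proof.* Put $\delta:=a-p$ and $\kappa:=\Gamma(1+a)v^{1-a}(1+v)^{-2}$. With $m^+:=m(v+x)$,

$$\frac{(m^+-m)^2}{m^+}=(m^+-m)-m^2\Big(\frac1v-\frac1{v+x}\Big).$$

Thus $\ell_a=L_am-\kappa$ by (13), and this also holds for $a=1$. Write $f_p=1-m-H$, where $H:=(1-m)\mathbb EY^{1-p}$. Then

$$L_af_p+\ell_a=-L_aH-\kappa. \tag{14}$$

Consider the substitution $y=v(1-u)/(v+u)$, which maps $(0,1)$ onto itself. With $Y=(v+u)/(1+v)$, we have $1-y=u/Y$, $v+y=v/Y$ and $|dy|=mY^{-2}du$. Hence

$$H(v)=p\int_0^1(1-y)^{p-1}\frac v{(v+y)^2}\,dy .$$

Apply (13) to $v(v+y)^{-2}=(v+y)^{-1}-y(v+y)^{-2}$, and then substitute back:

$$\begin{aligned}-L_aH&=\Gamma(1+a)\,p\int_0^1(1-y)^{p-1}\frac{v-ay}{(v+y)^{2+a}}\,dy\\&=\frac\kappa v\,\mathbb E\big[Y^\delta\big(v+U-a(1-U)\big)\big].\end{aligned}$$

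The function $u^p(1-u)Y^\delta$ vanishes at $u=0$ and $u=1$. Integrating its derivative gives

$$\mathbb E\big[Y^\delta(U-p(1-U))\big]=\delta\,\mathbb E\Big[Y^\delta\frac{U(1-U)}{v+U}\Big].$$

Subtract $\delta\,\mathbb E[Y^\delta(1-U)]$ from both sides, and use $(1-U)/(v+U)=(1-Y)/Y$. This yields

$$\mathbb E\big[Y^\delta(U-a(1-U))\big]=-\delta v\,\mathbb E\big[(1-Y)Y^{\delta-1}\big].$$

So the right side of (14) equals $-\kappa\,\mathbb E[1-Y^\delta+\delta(1-Y)Y^{\delta-1}]=-\delta\psi_{p,a}$.

For the second identity, note that $vf_p'+mf_p=m\,((1+v)f_p)'$ and $\partial_vY=(1-m)^2(1-U)$. □

**Lemma 10 (Bounds on the weights).** *Let $a_->1/2$, $a\in[a_-,1]$ and $p\in(0,1]$. With $K$ depending only on $a_-$,*

$$\chi_p\le\frac{1-p}{1+p}\,m^{1-p}(1-m)^2,\qquad\frac{-L_a[(1-m)^2]}{2(1+p)}\le\psi_{p,a}\le K\,L_a\sqrt m .$$

*Proof.* The first bound follows from $Y\ge m$ and $\mathbb E(1-U)=1/(1+p)$.

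For the lower bound on $\psi_{p,a}$, keep only its second term and use $(m/Y)^{1-a}\ge m/Y$:

$$\psi_{p,a}\ge\Gamma(1+a)(1+v)^{-2-a}\,\mathbb E\big[(1-U)\,mY^{-1-p}\big].$$

We have $\mathbb E[mY^{-1-p}]=1$, because $\partial_u(u/Y)^p=pu^{p-1}mY^{-1-p}$. Both factors in the expectation decrease with $U$, so Chebyshev's association inequality bounds it below by $1/(1+p)$. Finally, (13) gives $-L_a[(1-m)^2]\le2\Gamma(1+a)(1+v)^{-2-a}$.

For the upper bound, $x^{a-p-1}$ is decreasing, $\kappa=m^{1-a}L_am$, and $Y\ge\max\{m,U\}$. Therefore

$$\psi_{p,a}\le2\kappa\,\mathbb EY^{a-p-1}\le2\,(L_am)\,\mathbb EY^{-p}\le2\big(1+\log(1/m)\big)L_am .$$

For $v\ge1$, we conclude from $L_am\le2L_a\sqrt m$. For $v<1$ we have $L_am\le1$, and concavity applied to jumps of size at most $v$ gives

$$L_a\sqrt m\,(v)\ge(\sqrt m)'(2v)\,\frac{a\,v^{1-a}}{\Gamma(2-a)}\ge K^{-1}v^{1/2-a_-}.$$

This also holds for $a=1$. The right side dominates a constant multiple of $1+\log(1/m)$. □

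*Proof of Theorem 2.* Put $v_t:=V_t/\lambda$ and $h_\lambda:=h\lambda^{-a}$, with $v_t:=\infty$ at $t=1$. Let $f$ be bounded, monotone and continuous on $[0,\infty)$, and continuously differentiable on $(0,\infty)$ with $vf'$ bounded. We claim that, for $0\le s<t\le1$,

$$\mathbb E[F_tf(v_t)]-\mathbb E[F_sf(v_s)]=\mathbb E\int_s^tF_u\Big[h_\lambda(u)L_{a(u)}f-2\zeta(u)(vf'+mf)\Big](v_u)\,du. \tag{15}$$

For $0<s<t<1$, apply the chain rule for paths of finite variation to $F_uf(v_u)$. The boundary terms and the $\zeta$ term are bounded, since $\zeta$ is integrable and $F$ is bounded. The remaining term, which comes from $dS$, has one sign. It is therefore bounded as well, and the Poisson compensation formula gives its expectation. Monotone and dominated convergence extend (15) to $s=0$ and $t=1$.

Taking $f=\sqrt m$ and using Lemma 10 shows that $\int_0^1w\le K$, uniformly in $\lambda$ and $p$. Taking $f=f_p$ gives

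$$-(1-p)=\mathbb E\int_0^1F_t\big[h_\lambda L_af_p+2\zeta\chi_p\big](v_t)\,dt .$$

The compensation formula applied to (3) gives

$$1-R(\lambda)=\mathbb E\int_0^1F_t\,h_\lambda\,\ell_a(v_t)\,dt .$$

Adding these two equations and applying Lemma 9 proves (5). □

## D PROOFS FOR THE TEMPERATURE PROFILE

*Proof of Theorem 3(1).* For a constant index, $\zeta=0$. Choosing $p=a$ in (5) gives $R=a$.

If $a=1$, then $W=1$, so assume $a<1$. Then $V$ is a deterministic time change of a subordinator $\sigma$ with Laplace exponent $s^a$. It increases only by jumps, so $\sum_t(m_t-m_{t-})=1$, and

$$W(\lambda)=\sum_t(m_t-m_{t-})\frac{m_{t-}}{m_t}=\sum_t\frac{\lambda/V_{t-}-\lambda/V_t}{(1+\lambda/V_{t-})^2}.$$

The closed range of $\sigma$ has the law of the zero set of a Bessel process $\mathcal B$ of dimension $2-2a$ started at zero (Molchanov & Ostrovskii, 1969). The processes $t\mathcal B_{1/t}$ and $\mathcal B_t$ have the same law (Shiga & Watanabe, 1973). Together with scaling, this shows that the closed range in $(0,\infty)$ is invariant in law under $v\mapsto\lambda/v$. Hence

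$$W(\lambda)\overset d=\sum_t\frac{\sigma_t-\sigma_{t-}}{(1+\sigma_t)^2}.$$

For integers $1\le i<l$ and for $s,x>0$, we have

$$\int\frac{y^i\,\Lambda_a(dy)}{(x+y)^l}=\frac{a\,\Gamma(i-a)\Gamma(l-i+a)}{\Gamma(1-a)\Gamma(l)}\,x^{i-l-a},\qquad\int_0^\infty\mathbb E(x+\sigma_t)^{-s-a}dt=\frac{\Gamma(s)\,x^{-s}}{\Gamma(s+a)}.$$

Compensation therefore gives $\mathbb E\sum_t(\sigma_t-\sigma_{t-})(x+\sigma_t)^{-2}=a/x$. Expand $W^2$, and apply this formula to the later jump of each pair. With $x_t:=1+\sigma_t$,

$$\mathbb EW^2=\mathbb E\int_0^\infty\!\!\int\Big[\frac{y^2}{(x_t+y)^4}+\frac{2ay}{(x_t+y)^3}\Big]\Lambda_a(dy)\,dt=\frac{a(1-a)}6+a^2 .$$

This is the stated variance. □

*Proof of Theorem 3(2).* Let $\lambda\downarrow0$ and take $p=a(0)$. For each $t>0$, $m_t\to1$ almost surely. By Lemma 10 and dominated convergence, the last term of (5) tends to zero.

Fix $\varepsilon\in(0,1)$ and apply (15) on $[\varepsilon,1]$ to $f=\sqrt m-1$. Both $f$ and $vf'+mf$ are bounded and vanish as $m\to1$. Since $\psi_{p,a}\le KL_af$, we obtain $\int_\varepsilon^1w\to0$. Because $\int_0^1w\le K$ uniformly in $\lambda$,

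$$\limsup_{\lambda\downarrow0}|R(\lambda)-a(0)|\le K\sup_{t\le\varepsilon}|a(t)-a(0)|.$$

Now let $\varepsilon\downarrow0$.

For $\lambda\uparrow\infty$, take $p=a(1)$. Then $m_t\to0$ for each $t<1$. The last term of (5) is zero if $p=1$, and otherwise it tends to zero by Lemma 10. Applying (15) on $[0,1-\varepsilon]$ to $f=\sqrt m$ gives $\int_0^{1-\varepsilon}w\to0$. We conclude as before. □

*Proof of Theorem 3(3).* Take $p=a(1)$ in (5). The two terms following $p$ are both nonpositive for a nondecreasing schedule, and both nonnegative for a nonincreasing one. □

*Proof of Theorem 3(4).* The upper bound follows from $W<1$, and sharpness follows from part 2. For the lower bound, take $p=3/4$. The two terms of (5) now have opposite signs, so we bound the loss at each time by the weight of later times.

The function $f=(1-m)^2$ satisfies $vf'+mf=-mf\le0$. Since $\zeta\ge0$, Eq. (15) on $[t,1]$ and Lemma 10 give

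$$\mathbb E\big[F_t(1-m_t)^2\big]\le2(1+p)\int_t^1w .$$

The bound on $\chi_p$ then gives

$$2\,\mathbb E[F_t\chi_p(v_t)]\le4(1-p)\int_t^1w=\int_t^1w .$$

Substituting into (5) and exchanging the order of integration,

$$R(\lambda)-\frac34\ge\int_0^1\Big(a(t)-\frac34-\int_0^t\zeta\Big)w(t)\,dt. \tag{16}$$

Put $x(t):=\cos^2(\pi t/2)$, so that $\alpha=2-x/2$ and $a-3/4=(1-x)/4$. Concavity of the sine gives

$$q(t)\ge\sin^2\frac{\pi(1-t)}{2(1+\eta)}\ge\frac{x(t)}{(1+\eta)^2}.$$

Using $\alpha\ge3/2$ and $\int_x^1\log(1/z)\,dz\le1-x$, we find

$$\int_0^t\zeta\le\frac29\int_{x(t)}^1\Big(\log\frac1z+2\eta\Big)dz\le\frac89(1+2\eta)\Big(a(t)-\frac34\Big).$$

Since $\frac89(1+2\eta)<0.91$, the integrand in (16) is strictly positive on $(0,1)$. □

## E PROOF OF THE CLIPPING TRANSITION

By Proposition 8, it suffices to study $W_N$ with clipped scales. For the schedule (1), $(1/q)'(t)\le K(1-t)^{-3}$ on $[0,1)$, with a matching lower bound for $t\ge1/2$.

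*Proof of Theorem 4(1).* Choose $\varepsilon>0$ with $3\varepsilon<1-\theta$, and put $J:=\lfloor N-N^{1-\varepsilon}\rfloor$. For large $N$ and $j\le J$, we have $q_j^{-1}-q_{j-1}^{-1}\le KN^{3\varepsilon-1}<1$. Since $1/a_j\ge1$,

$$\max_{j\le J}s_j\le K\max_{j\le J}\Delta_j\le KC_NN^{3\varepsilon-1}\to0 .$$

Next consider the indices with $N-2N^{1-\varepsilon}\le j\le J$. There $1/a_j-1=O(N^{-2\varepsilon})$, so

$$\Delta_j\ge K^{-1}N^{3\varepsilon-1}\min\{A_j,1\}.$$

The variables $\min\{A_j,1\}$ are independent and bounded, with means at least $1-\mathbb Ee^{-A_j}\ge1-e^{-1}$. By Chebyshev's inequality, $M_J\ge K^{-1}N^{2\varepsilon}$ with probability tending to one. Thus $\bar m_J\to1$, and (10) gives $W_N\to1$ in probability. □

*Proof of Theorem 4(2).* Since $\theta>1$, we have $t_\theta<1$ and $a(t_\theta)=\max\{3/4,1/\theta\}$.

If $0<s<t_\theta$, then $a(s)<1/\theta<1$. By (6),

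$$\mathbb EM_{\lfloor Ns\rfloor}\le K\max_{j\le Ns}\big(C_NN^{-1/a_j}\big)^{1-a_j}\to0 .$$

If $t_\theta<s<1$, then $a(s)>1/\theta$. The probability that any scale with $j\ge Ns$ is clipped is at most $4NC_N^{-a(s)}\to0$.

In a window of width $\varepsilon$ around $t_\theta$, the clipped increments are at most the unclipped ones. The sum of the latter converges in law to an increment of $M$, which vanishes in probability as $\varepsilon\downarrow0$.

Hence the clipped process $M_{\lfloor Nt\rfloor}$ differs from the unclipped sum over $Nt_\theta<j\le Nt$ by a quantity that tends to zero uniformly, in probability. It therefore converges in $J_1$ to $M_{t\vee t_\theta}-M_{t_\theta}$. This is the process of Section 3.3 with $h$ replaced by $h\mathbf 1_{(t_\theta,1)}$.

The rest of the proof of Proposition 6 uses only this convergence and the divergence of the limit at $t=1$, so it yields (4). The limit has infinitely many jumps, so $W<1$ almost surely. Finally, $V_t=0$ and $F_t=1$ for $t\le t_\theta$. The proofs of Theorem 2 and Theorem 3(2) thus apply on $[t_\theta,1]$, and they give the limits $a(t_\theta)$ and $a(1)=1$. □
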